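# The cost of doubly misspecified months in goodness-of-fit tests of polynomial coarse structural nested mean models

Claude

*Autonomous unpublished manuscript*

## Abstract

The goodness-of-fit test of Yang and Lok for coarse structural nested mean models keeps its level when either of two nuisance models is correct. We ask in how many months both may be wrong. Our null model is a polynomial with $p$ coefficients in the month of treatment initiation. Our alternatives have covariate-free next-month effects whose $p$th differences share a sign and are of comparable size. We assume $K$ possible months of initiation, initiation probabilities of order $1/K$, standard moment conditions and no censoring, and we let the sample size $n$ grow with $K$ fixed.

Suppose that both nuisance models may fail in $u$ unknown months under the null hypothesis and in $v$ under the alternative. We show that a test with uniform asymptotic level and root-$n$ power exists if and only if $u+v\le K-p-1$. For $v=0$, a new test and a lower bound for all tests determine the required sample size up to a factor free of $K$ and $u$. Allowing $K^{1/2}$ such months costs only a constant factor, allowing half of the months costs $K^{1/2}$, and allowing all but $p+1$ costs $K^{2p+1}\log K$. For $0<v\le u$, the two bounds agree within a factor of order $\log^2K$.

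## 1. Introduction

Observational cohorts are often the main evidence on when a treatment should be started. The decision to start depends on the evolving health of the patient, so confounding must be adjusted for again in every month. Doubly robust methods offer two chances to get this adjustment right, through a model for treatment initiation and a model for the outcome. Over a long follow-up, however, there may be some months in which both models fail.

Coarse structural nested mean models (Robins, 1998; Lok and DeGruttola, 2012; Lok, 2021) describe the effects of starting in different months with a few parameters. Yang and Lok (2016) used the resulting overidentification to test the treatment effect model. Their test has the correct level if one of the two nuisance models holds throughout follow-up. For estimation, sequential double robustness allows the correct model to change with time (Luedtke et al., 2017; Rotnitzky et al., 2017), but still needs one correct model at every time.

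This article shows how much further the requirement can be weakened for polynomial effect models, and at what cost in power. The idea is that overidentification can be spent on robustness as well as on testing. Under the conditions of Section 2, it suffices for the level that one nuisance model is correct in each of $p+1$ unknown months, where $p$ is the number of effect parameters. The test retains root-$n$ power against curved alternatives in which every month has a correct nuisance model. No test can do this with $p$ months. Between $p+1$ months and all months we find the optimal order of the sample size. Alternatives with many doubly misspecified months, but no more than the null hypothesis allows, are covered up to logarithmic factors.

The closest ideas come from other problems. The counting threshold resembles the majority rule for invalid instruments (Kang et al., 2016), and the null hypothesis is a composite form of a partial conjunction hypothesis (Benjamini and Heller, 2008). For a Gaussian location parameter with a minority of shifted means, Kotekal and Gao (2024) found the optimal estimation rate and Wang et al. (2026) the optimal length of adaptive confidence intervals. Our transition at $K^{1/2}$ months, and our costs when a minority of months fail, have counterparts in those two papers, which also obtain sharp logarithms.

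Here the null polynomial is unknown, nuisance parameters are estimated, and almost all months may fail. This produces further regimes. Our lower bounds must also be realized by longitudinal laws with no unmeasured confounding, in which the treatment effect is identified. Finally, a standard way to allow for invalid restrictions is to examine every subset of them (Kang et al., 2022). We show that the overidentification test built in this way can miss alternatives that our test detects from a sample smaller by a factor of order $K^{1/2}$.

## 2. Motivating problem and basic setup

### 2.1 The motivating problem

Yang and Lok modelled the effect of starting antiretroviral treatment in month $m$ on the CD4 count in month $k$ as $(\psi_1+\psi_2m)(k-m)$. One of their alternatives adds $\psi_3m^2(k-m)$. A rejection may reflect such curvature, or it may reflect a few months in which both nuisance models are wrong. We want a test that separates these explanations without being told which months are suspect.

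### 2.2 Notation

We observe $n$ independent and identically distributed patient records, with monthly visits and no censoring. In month $m=1,\ldots,K$, covariates $L_m$, which include the outcome $Y_m$, are recorded before the treatment indicator $A_m$. The record ends with $L_{K+1}$. Treatment starts in month $T\in\{1,\ldots,K,\infty\}$ and then continues, so $A_m=1(T\le m)$. Let $R_m=1(T\ge m)$. Overbars denote histories and $P_n$ denotes the empirical measure.

Let $Y_k^{(m)}$ be the outcome under initiation in month $m$. We assume consistency: $Y_k=Y_k^{(T)}$, and $Y_k^{(m)}=Y_k^{(\infty)}$ for $k\le m$. Fix a window $w\ge1$, equal to 12 in the HIV example, and let $W_m=\{m+1,\ldots,\min(m+w,K+1)\}$. We assume no unmeasured confounding: for $k\in W_m$, the variables $Y_k^{(\infty)}$ and $A_m$ are independent given $(\bar L_m,\bar A_{m-1})$.

### 2.3 Coarse structural nested mean model

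The treatment effect is $\gamma_m^k(\bar L_m)=E\{Y_k^{(m)}-Y_k^{(\infty)}\mid\bar L_m,T=m\}$. For $1\le p<K$, the null model is
$$
\gamma_m^k(\bar L_m)=(k-m)f(m/K)\quad(m=1,\ldots,K;\ k\in W_m),\tag{1}
$$
where $f$ is an unknown polynomial of degree less than $p$. The motivating model has $p=2$. Yang and Lok imposed it only for $k\ge12$; like Lok (2021), we include the early outcomes.

Fix $\kappa\ge1$ and let $\Delta$ be the forward difference operator. The effect is *$\tau$-curved* if $\gamma_m^{m+1}(\bar L_m)$ equals a constant $\gamma_m$ for each $m$ and, for some $t\ge\tau$ and one choice of sign,
$$
t\le\pm K^p\Delta^p\gamma_m/p!\le\kappa t\quad(m=1,\ldots,K-p).\tag{2}
$$
Adding $\tau(m/K)^p(k-m)$ to (1) gives a $\tau$-curved effect. For $\kappa>1$, condition (2) also covers departures that are not polynomial.

### 2.4 The nuisance models

Let $V_m$ be a $d$-dimensional subvector of $L_m$ with first coordinate one. It may contain any summaries of the history. The nuisance functions are
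$$
\pi_m=\mathrm{pr}(T=m\mid\bar L_m,T\ge m),\qquad \mu_m=E\{Y_{m+1}^{(\infty)}\mid\bar L_m,T\ge m\}.
$$
Month $m$ is *valid* if $\pi_m=\mathrm{expit}(\theta^TV_m)$ for some $\theta$, or $\mu_m=\xi^TV_m$ for some $\xi$. Otherwise it is *doubly misspecified*. Separate regressors for the two models can be merged into $V_m$. If a pooled logistic or pooled linear model in these regressors is correct, every month is valid.

Fix $M\ge\max(8,w,d^{1/2})$. Let $\mathcal P$ be the class of laws that satisfy the assumptions of Section 2.2 and, for every $m$, the following conditions.

- (C1) $\|V_m\|\le M$, and the eigenvalues of $E(R_mV_mV_m^T)$ are at least $1/M$.
- (C2) $(MK)^{-1}\le\pi_m\le\min(M/K,1/2)$.
- (C3) $E(Y_{m+1}^4\mid\bar L_m,\bar A_m)\le M^4$ on $\{T\ge m\}$.

Apart from $Y_m$ and $V_m$, the vector $L_m$ has at least $w+1$ further real coordinates. This is used only for the negative results.

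The null hypothesis $H_0(u)$ consists of the laws in $\mathcal P$ that satisfy (1) and have at most $u$ doubly misspecified months. The alternative $H_1(v,\tau)$ consists of those with a $\tau$-curved effect and at most $v$ doubly misspecified months.

All limits are taken as $n\to\infty$ with $K,u,v$ fixed. The positive constants $c$ and $C$ may depend on $p,w,M,\kappa$ and the stated error probabilities. They never depend on $K,u,v$ or $n$.

### 2.5 The estimating equations

For each month, let $(\hat\theta_m,\hat\xi_m,\hat a_m)$ solve
$$
P_n\,R_m\begin{pmatrix}V_m\{A_m-\mathrm{expit}(\theta^TV_m)\}\\ (1-A_m)V_m(Y_{m+1}-\xi^TV_m)\\ \{A_m-\mathrm{expit}(\theta^TV_m)\}(Y_{m+1}-aA_m-\xi^TV_m)\end{pmatrix}=0.\tag{3}
$$
The last row is one term of the doubly robust estimating function of Yang and Lok. Let $\hat\Sigma$ be the sandwich estimator of the covariance matrix of $n^{1/2}\hat a$, obtained by stacking (3) over months. If these estimators do not exist, our test does not reject.

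## 3. Asymptotic results of the monthly estimators

**Theorem 1 (Uniform asymptotic normality).** *Each $P\in\mathcal P$ determines a vector $a(P)\in\mathbb R^K$ and a matrix $\Sigma(P)$ with the following properties.*

*(i) Along any sequence $P^{(n)}\in\mathcal P$ with $\Sigma(P^{(n)})\to\Sigma$, we have $n^{1/2}\{\hat a-a(P^{(n)})\}\to N(0,\Sigma)$ in distribution and $\hat\Sigma\to\Sigma$ in probability.*

*(ii) In operator norm, $\|\Sigma(P)\|\le CK$.*

*(iii) If month $m$ is valid and $\gamma_m^{m+1}(\bar L_m)$ equals a constant $\gamma_m$, then $a_m(P)=\gamma_m$.*

Thus a doubly misspecified month biases only one coordinate of $\hat a$, and the sampling variance of that coordinate can still be estimated. All proofs are in the Supplementary Material that follows the Discussion.

## 4. Goodness-of-fit test

We build a confidence set for $a(P)$ that is valid for every $P\in\mathcal P$ and is small wherever $a(P)$ is close to a polynomial. It combines honest confidence balls (Li, 1989; Baraud, 2004) with scale-dependent penalties (Dümbgen and Spokoiny, 2001).

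Identify a polynomial $f$ with the vector of its values $f(m/K)$. For a set $J$ of months, let $b_J$ be the vector $b$ with the coordinates outside $J$ set to zero. Let $\Pi_J$ be the orthogonal projection onto $\{f_J:\deg f\le p\}$, and write $\Pi$ when $J$ is the set $I_*$ of all months. Define
$$
S_J=n\|\hat a_J-\Pi_J\hat a\|^2-\sum_{m\in J}\hat\Sigma_{mm},\qquad\Lambda=1+\|\hat\Sigma\|.
$$
The quantity $S_J$ is a centred overidentification statistic for the model with one more coefficient than (1).

For each level $j=0,\ldots,j_*=\lceil\log_2K\rceil$, partition $I_*$ into consecutive intervals of length $2^j$, the last possibly shorter. Fix $\alpha\in(0,1)$. For an interval $I$ of level $j$ and $J\subseteq I$, put
$$
x_I=p+2+2(j_*-j)+\log(1/\alpha),\quad y_{IJ}=x_I+|I\setminus J|\log(3|I|),\quad z_{IJ}=(|I|x_I)^{1/2}+y_{IJ}.
$$
Let $\mathcal C$ be the set of $b\in\mathbb R^K$ such that
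$$
n\|b_J-\Pi_J\hat a\|^2\le2S_J+37\Lambda z_{IJ}\quad\text{for all }I\text{ and }J\subseteq I,\tag{4}
$$
$$
n\|\Pi\{(b-\hat a)_J\}\|^2\le10\Lambda\Big(x_{I_*}+y_{I_*J}\sum_{m\notin J}\Pi_{mm}\Big)\quad\text{for all }J\subseteq I_*.\tag{5}
$$
The test statistic $\hat u$ is the smallest number of coordinates in which a member of $\mathcal C$ differs from a polynomial of degree less than $p$. If $\mathcal C$ is empty, set $\hat u=K$. We reject $H_0(u)$ when $\hat u>u$.

For $u+v<K$, write $g=K-u-v$ and $\ell=1+\log(K/g)$, and define
$$
\Psi(u,v)=\Big(\frac Kg\Big)^{2p+1}\Big[\ell+\frac{u+v}{K}\big\{(g\ell)^{1/2}+\min(v,g)\log(3g)\big\}\Big].
$$

**Theorem 2 (Goodness-of-fit test).** *For every $u$,*
$$
\limsup_n\ \sup_{P\in H_0(u)}P(\hat u>u)\le\alpha.
$$
*For every $\beta\in(0,1)$ there is a constant $C$ such that, if $g\ge p+1$ and $n\tau_n^2\ge C\Psi(u,v)$, then*
$$
\liminf_n\ \inf_{P\in H_1(v,\tau_n)}P(\hat u>u)\ge1-\beta.
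$$

The proof of power has two steps. A curved effect cannot be close to a null polynomial on any $g$ months, so agreement on that many months violates (4) on some interval of length proportional to $g$. When $u+v$ is small, (5) gives more. A few months can then cancel the fitted curvature only through large shifts, and (4) rules out large shifts.

**Remark 1 (Sensitivity analysis).** The statistic $\hat u$ does not depend on $u$, $v$, $\kappa$ or $M$. With asymptotic confidence $1-\alpha$, either model (1) is wrong or both nuisance models are wrong in at least $\hat u$ months.

**Remark 2 (Testing every subset).** One could instead apply the standard chi-squared overidentification test of (1) to the estimates $\hat a_m$ on every set of $K-u$ months, and reject if all these tests reject. Take $K$ even, $u=K/2$ and $v=0$. There are alternatives with $n\tau_n^2=K$ at which the limiting power of this procedure tends to zero as $K\to\infty$; see Section S6. Theorem 2 requires only $n\tau_n^2\ge CK^{1/2}$.

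## 5. Lower bounds for all goodness-of-fit tests

The next results apply to every test $\phi_n$, possibly randomized, based on the full records. Such a test may use all outcomes in the window and any pooling across months. Define
$$
\Psi^-(u,v)=\Big(\frac Kg\Big)^{2p+1}\Big[1+\frac{u+v}{K}\Big\{g^{1/2}+\frac{\min(v,g)}{\log(3g)}\Big\}\Big],
$$
so that $\Psi^-\le\Psi\le\Psi^-\log^2(3K)$.

**Theorem 3 (Lower bound).** *For every $\delta>0$ there is a constant $c$ with the following property. Let $g\ge p+1$, and suppose that either*

*(i) $v\le g^{1/2}/\log(3g)$ and $n\tau_n^2=c\Psi(u,v)$, or*

*(ii) $v\le u$ and $n\tau_n^2=c\Psi^-(u,v)$.*

*Then any tests with $\limsup_n\sup_{P\in H_0(u)}E_P\phi_n\le\alpha$ satisfy*
$$
\limsup_n\ \inf_{P\in H_1(v,\tau_n)}E_P\phi_n\le\alpha+\delta.
$$

**Theorem 4 (Breakdown).** *There is a $\tau_0>0$, depending only on $w$, such that if $u+v\ge K-p$, then for every $n$ and every test,*
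$$
\inf_{P\in H_1(v,\tau_0)}E_P\phi_n\le\sup_{P\in H_0(u)}E_P\phi_n.
$$

By Theorems 2 and 3(i), the single statistic $\hat u$ attains the optimal order for every $u\le K-p-1$ when $v=0$. Table 1 lists the regimes. With $K=24$ and $p=2$, the largest tolerable $u$ is 21 when $v=0$, and 10 when $v=u$.

*Table 1. Order of $n\tau^2$ that is necessary and sufficient for detection when $v=0$. Here $g=K-u$, and the first four rows assume $g\ge p+1$.*

| Months in which both models may be wrong | Order of $n\tau^2$ |
|---|---|
| $u\le K^{1/2}$ | $1$ |
| $K^{1/2}\le u\le K/2$ | $u/K^{1/2}$ |
| all but $g$, with $\log K\le g\le K/2$ | $(K/g)^{2p+1}(g\ell)^{1/2}$ |
| all but $g$, with $g\le\log K$ | $(K/g)^{2p+1}\log K$ |
| all but $p$ | detection impossible |

Both proofs rest on one construction. In selected months, a rapidly oscillating function of a recorded covariate affects both initiation and outcome, as in Robins and Ritov (1997) and Robins et al. (2009). Confounding in one month also changes the effects of starting in earlier months. We solve a triangular system so that all these changes together turn a curved effect into one that satisfies (1).

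## 6. Discussion

For polynomial coarse structural nested mean models, double robustness is not the limit of what a goodness-of-fit test can offer. Both nuisance models may fail in $K^{1/2}$ unknown months under the null hypothesis at only a constant cost in sample size. Beyond that point every test pays a growing price.

The results have several limits. For large $v\le u$ a logarithmic gap remains, and for large $v>u$ we do not claim that Theorem 2 is sharp. The lower bounds use nuisance functions with no smoothness restriction, and smoothness assumptions could change the rates. Our constants are conservative, and direct computation of $\hat u$ takes time exponential in $K$. We have not studied its finite-sample behaviour. Censoring, and tests directed at effect modification by covariates, are not covered.

## Supplementary material

### S1. Proof of Theorem 1

Fix a month, drop its subscript, and write $Y=Y_{m+1}$. Reparametrize by $\theta^TV=s-\log K$, where $s=\vartheta^TV$. Up to an additive constant, $K$ times the expected logistic log likelihood is $E\{R\,l(s)\}$, with
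$$
l(s)=K\pi s-K\log\{(K+e^s)/(K+1)\},\qquad l'(s)=K\pi-(e^{-s}+K^{-1})^{-1}.
$$
We have $l(0)=0$, and $l(s)\le1-|s|/M$ for $s\le0$. Put $M'=\min(M,K/2)\ge1$. Then $l'\le M$ everywhere, and $l'(s)\le M'-4M'/3\le-1/3$ for $s\ge\log(4M)$. Hence $l(s)\le C-|s|/M$ for all $s$.

By (C1), $E(R|s|)\ge E(Rs^2)/(M\|\vartheta\|)\ge\|\vartheta\|/M^2$. The strictly concave criterion therefore has a unique maximizer, which satisfies $\|\vartheta\|\le C$. The corresponding fitted probability $\pi^*$ obeys $c/K\le\pi^*\le C/K$ and $1-\pi^*\ge c$.

The population Jacobian of (3) is block triangular, with diagonal blocks equal to minus
$$
B_1=E\{R\pi^*(1-\pi^*)VV^T\},\quad B_2=E\{R(1-A)VV^T\},\quad B_3=E\{RA(1-\pi^*)\}.
$$
The smallest eigenvalues of $B_1,B_2,B_3$ are at least $c/K$, $c$ and $c/K$. The last two population equations thus have unique solutions $\xi$ and $a$. Since $|A-\pi^*|\le A+C/K$, conditions (C1)–(C3) give $\|\xi\|\le C$ and $|a|\le C$.

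Let $\varepsilon=Y-aA-\xi^TV$. The derivative of the third population equation in $\xi$ vanishes, by the first equation. The influence function of $\hat a_m$ is therefore
$$
\varphi_m=B_3^{-1}R(A-\pi^*)(\varepsilon-k_1^TV),\qquad k_1=B_1^{-1}E\{R\pi^*(1-\pi^*)V\varepsilon\},
$$
where $\|k_1\|\le C$. Define $\Sigma(P)=E(\varphi\varphi^T)$.

For (i), all these bounds are uniform over $\mathcal P$. On bounded parameter sets, the estimating functions and their first two derivatives are bounded by a multiple of $R(1+|Y|)$. By (C3) and Chebyshev's inequality, along any sequence of laws, the empirical estimating functions at the population roots are $O_p(n^{-1/2})$. Likewise, the empirical Jacobian and second-moment matrices differ from their expectations by $o_p(1)$.

Concavity gives $\hat\theta-\theta=O_p(n^{-1/2})$, and the same order follows for the explicit solutions $\hat\xi$ and $\hat a_m$. Taylor expansion gives $n^{1/2}(\hat a-a)=n^{1/2}P_n\varphi+o_p(1)$ and consistency of $\hat\Sigma$. Lyapunov's theorem completes (i).

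For (ii), we have $|\varphi_m|\le C\{K1(T=m)+R_m\}(1+|Y_{m+1}|)$. The events $\{T=m\}$ are disjoint, so for any unit vector $b$,
$$
E(b^T\varphi)^2\le CK^2\sum_mb_m^2\,\mathrm{pr}(T=m)+C\Big(\sum_m|b_m|\Big)^2\le CK.
$$

For (iii), consistency and no unmeasured confounding give $E(Y-\gamma_mA\mid\bar L_m,T\ge m,A)=\mu_m$. At $a=\gamma_m$, the third estimating function then has mean $E\{R(\pi-\pi^*)(\mu_m-\xi^TV)\}$. In a valid month one of the two factors vanishes, by uniqueness of the population roots. ∎

### S2. Curved sequences

**Lemma 1.** *Suppose that $t\le K^p\Delta^pr_m/p!\le\kappa t$ for $m=1,\ldots,K-p$, where $t>0$.*

*(a) For any interval $I$ and $J\subseteq I$, $\ \|r_J-\Pi_Jr\|^2\le|I|\kappa^2t^2\{(|I|-1)/K\}^{2p}$.*

*(b) We have $\|\Pi r\|^2\ge cKt^2$, and $\Pi_{mm}\le C_1/K$ for a constant $C_1$.*

*(c) Let $G$ be a set of $g\ge p+1$ months, let $q=\lfloor g/(p+1)\rfloor$, and let $h=2^j\le q$. Then some interval $I$ of level $j$ satisfies*
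$$
\|r_{G\cap I}\|^2\ge c_1t^2h(q/K)^{2p},\qquad c_1=1/\{96(p+1)^2\}.
$$

*Proof.* Regard $r$ as a function of $m/K$. If $x_0<\cdots<x_p$ are grid points and $y\in(x_0,x_p)$ is another grid point, then divided differences satisfy
$$
(x_p-x_0)\,r[x_0,\ldots,x_p]=(y-x_0)\,r[x_0,\ldots,x_{p-1},y]+(x_p-y)\,r[x_1,\ldots,x_p,y].
$$
By induction on the span, every divided difference of order $p$ is a convex combination of those at consecutive points. Hence it lies in $[t,\kappa t]$.

For (a), interpolate $r$ at $p$ points of $I$ and use Newton's remainder formula. If $|I|\le p$, the left side is zero.

For (b), consider the Gram matrix of $1,x,\ldots,x^p$ under the uniform law on the grid. It is positive definite for each $K\ge p+1$ and converges to the Hilbert matrix. Its eigenvalues are therefore bounded below uniformly in $K$, which gives the bound on $\Pi_{mm}$. By Cramer's rule and the Cauchy–Binet formula, a least squares polynomial is a convex combination of the interpolants on sets of $p+1$ points. The leading coefficient of $\Pi r$ is thus at least $t$, and so $\|\Pi r\|^2\ge cKt^2$.

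For (c), write $G=\{m_1<\cdots<m_g\}$ and consider the disjoint sets $\{m_i,m_{i+q},\ldots,m_{i+pq}\}$ for $i=1,\ldots,q$. Let $D_i\ge q$ be the span of the $i$th set. Each of its points is at distance at least $D_i/2$ from one other point, and at least $q$ from the remaining $p-1$. Its divided difference is at least $t$, so by Lagrange's formula it contains a month $m$ with
$$
|r_m|\ge tq^{p-1}D_i/\{2(p+1)K^p\}.
$$
Since $m_i\le m_q\le m_{i+pq}$, this month has $|m-m_q|\le D_i$. Summing over $i$ gives
$$
\sum_{m\in G}\frac{r_m^2}{\max(q,|m-m_q|)^2}\ge\frac{t^2q^{2p-1}}{4(p+1)^2K^{2p}}.
$$
Group the left side by the intervals of level $j$. It is at most $\max_I\|r_{G\cap I}\|^2$ times
$$
3\sum_{i\ge0}\max(q,ih)^{-2}\le12\sum_{i\ge0}(q+ih)^{-2}\le24/(qh).
$$
This proves (c). ∎

### S3. Proof of Theorem 2

We use the following consequence of Laurent and Massart (2000, Lemma 1). Let $Z$ be a centred Gaussian vector whose covariance matrix has rank at most $k$ and norm at most $\Lambda_0$. For $x>0$, each of the events
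$$
\|Z\|^2-E\|Z\|^2>2\Lambda_0\{(kx)^{1/2}+x\},\qquad\|Z\|^2-E\|Z\|^2<-2\Lambda_0(kx)^{1/2}
$$
has probability at most $e^{-x}$. In particular, $\mathrm{pr}(\|Z\|^2>5\Lambda_0x)\le e^{-x}$ when $x\ge k$.

*Level.* Write $\epsilon=n^{1/2}(\hat a-a)$ and $D_J=n^{1/2}(a_J-\Pi_Ja)$. Let $e_J$ be a unit vector with $D_J=\|D_J\|e_J$. Let $\mathcal E$ be the event that, for all $I$ and $J\subseteq I$,
$$
\Big|\sum_{m\in I}(\epsilon_m^2-\hat\Sigma_{mm})\Big|<2\Lambda\{(|I|x_I)^{1/2}+x_I\},
$$
$$
\|\epsilon_{I\setminus J}\|^2<5\Lambda y_{IJ},\qquad\|\Pi_J\epsilon\|^2<5\Lambda y_{IJ},\qquad(e_J^T\epsilon)^2<2\Lambda y_{IJ}.
$$
We have $y_{IJ}\ge\max(p+1,|I\setminus J|)$ and $\sum_{J\subseteq I}e^{-y_{IJ}}\le e^{1/3-x_I}$. If $\epsilon$ were exactly $N(0,\Sigma)$ and $\hat\Sigma=\Sigma$, the event would therefore fail with probability at most
$$
7\sum_Ie^{-x_I}\le7\alpha e^{-3}\sum_{i\ge0}(2e^{-2})^i<\alpha.
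$$
Any sequence of laws in $\mathcal P$ has a subsequence along which $\Sigma$ and all the $e_J$ converge. The event $\mathcal E$ is open in $(\epsilon,\hat\Sigma,(e_J))$. Theorem 1 and the portmanteau theorem give $\liminf_n\inf_{P\in\mathcal P}P(\mathcal E)\ge1-\alpha$.

Expanding $S_J$ gives
$$
S_J-\|D_J\|^2=2D_J^T\epsilon+\sum_{m\in I}(\epsilon_m^2-\hat\Sigma_{mm})-\sum_{m\in I\setminus J}(\epsilon_m^2-\hat\Sigma_{mm})-\|\Pi_J\epsilon\|^2.
$$
Since $2|D_J^T\epsilon|\le\|D_J\|^2/2+2(e_J^T\epsilon)^2$, on $\mathcal E$ we obtain
$$
\big|S_J-\|D_J\|^2\big|\le\|D_J\|^2/2+16\Lambda z_{IJ}.\tag{6}
$$
Hence $n\|a_J-\Pi_J\hat a\|^2=\|D_J\|^2+\|\Pi_J\epsilon\|^2\le2S_J+37\Lambda z_{IJ}$, so $a$ satisfies (4).

Any vector $\chi$ supported on a set $B$ satisfies
$$
\|\Pi\chi\|^2\le\|\chi\|^2\sum_{m\in B}\Pi_{mm}.\tag{7}
$$
Applying (7) to the last term of $\Pi(\epsilon_J)=\Pi\epsilon-\Pi(\epsilon_{I_*\setminus J})$ shows that $a$ satisfies (5). Thus $a\in\mathcal C$ on $\mathcal E$. Under $H_0(u)$, Theorem 1(iii) then gives $\hat u\le u$.

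*Power.* Decreasing $\alpha$ enlarges $\mathcal C$, so we may assume $\alpha\le\beta$. By Theorem 1, $\Lambda\le CK$ with probability tending to one uniformly. Work on this event and on $\mathcal E$.

Let $P\in H_1(v,\tau_n)$ have set of valid months $G_1$, and let $t$ be as in (2). By symmetry, take the positive sign in (2). Suppose that $\hat u\le u$. We show that $nt^2\le C\Psi(u,v)$, which proves the theorem.

Some $b\in\mathcal C$ agrees with a polynomial $f$ of degree less than $p$ on at least $K-u$ months. Choose a set $G\subseteq G_1$ of $g$ such months. The vector $r=\gamma-f$ satisfies the hypothesis of Lemma 1 and equals $a-b$ on $G$.

For $J=I\cap G_1$ we have $D_J=n^{1/2}(r_J-\Pi_Jr)$. Both $a$ and $b$ satisfy (4), whose right side is at most $3\|D_J\|^2+69\Lambda z_{IJ}$ by (6). Lemma 1(a) now gives
$$
\|(b-a)_J\|^2\le12|I|\kappa^2t^2\{(|I|-1)/K\}^{2p}+CKz_{IJ}/n.\tag{8}
$$

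Choose $c_2\in(0,1]$ with $12\kappa^2c_2^{2p}\le c_1/2$. Let $q=\lfloor g/(p+1)\rfloor$, and let $h$ be the largest power of two not exceeding $\max(1,c_2q)$. Then $h-1\le c_2q$ and $c_2q/2\le h\le q$. For the interval supplied by Lemma 1(c), inequality (8) yields
$$
\tfrac12c_1t^2h(q/K)^{2p}\le CKz_{IJ}/n.
$$
Here $x_I\le C\ell$, $|I|\le g$ and $|I\setminus J|\le\min(v,g)$. Therefore
$$
nt^2\le C(K/g)^{2p+1}\{\ell+(g\ell)^{1/2}+\min(v,g)\log(3g)\}.
$$
This is the required bound whenever $(u+v)/K$ is at least a fixed positive constant $c_3$.

Suppose now that $(u+v)/K<c_3$, and put $s=C_1(u+v)/K$. Take $c_3$ small enough that $s\le1/2$ and $g\ge K/2$. Let $b'=(b-a)_{G_1}$. The vector $\chi=b'+r$ vanishes on $G$, so (7) gives $\|\Pi\chi\|^2\le s\|\chi\|^2$. Using (8) and Lemma 1(a) with $I=I_*$,
$$
\|\Pi\chi\|^2\le2s\|\chi-\Pi\chi\|^2\le4s(\|b'\|^2+\|r-\Pi r\|^2)\le CsK\Big[t^2+\frac{K^{1/2}+v\log(3K)}{n}\Big].
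$$
Since both $a$ and $b$ satisfy (5), we also have $\|\Pi b'\|^2\le CK\{1+sv\log(3K)\}/n$. Lemma 1(b) and $\Pi r=\Pi\chi-\Pi b'$ give
$$
nt^2\le Cs\,nt^2+C[1+s\{K^{1/2}+v\log(3K)\}].
$$
These constants do not depend on $c_3$. Taking $c_3$ small enough absorbs the first term on the right, and leaves $nt^2\le C\Psi(u,v)$. ∎

### S4. The least favourable laws and proof of Theorem 4

Let $\lambda=1/(4K)$. Fix $\tau>0$, a monic polynomial $F$ of degree $p$, and $\omega\in\mathbb R^K$. Define vectors $\tilde\gamma_m$ and $\rho_m$, indexed by $k\in W_m$, by
$$
\tilde\gamma_m^k=\tau(k-m)(m/K)^p,\qquad\rho_m^k+\lambda\sum_{m<j<k}\rho_j^k=\tau(k-m)F(m/K).\tag{9}
$$
The system is triangular. Because $\lambda K=1/4$, its solution satisfies
$$
|\rho_m^k|\le\tfrac43w\tau\max_{m\le j<k}|F(j/K)|.\tag{10}
$$

For a vector $\eta$ indexed by $W_m$ with $\|\eta\|_1\le1/2$, let $\mathcal S(\eta)$ be the law on sign vectors $\zeta$ with mass function $2^{-|W_m|}(1+\eta^T\zeta)$. It has mean $\eta$ and is affine in $\eta$.

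We construct laws of two types, $i=0$ and $i=1$. Call month $m$ *perturbed* if $(1-i-\omega_m)\rho_m\ne0$. Fix an array of signs $(s_{mj})$, for $m\le K$ and $j\le N$, and generate a record as follows.

1. Draw independent uniform variables $X_m$ on $(0,1]$, and set $U_m=s_{m,\lceil NX_m\rceil}$. Let $V_m$ consist of a one and $d-1$ independent fair signs.
2. A patient at risk starts treatment in month $m$ with probability $\lambda(1+U_m/2)$ if the month is perturbed, and with probability $\lambda$ otherwise.
3. For each possible initiation time $t$, draw $\zeta_m(t)$ from $\mathcal S\{\eta_m(t)\}$, where
$$
\eta_m(t)=\tilde\gamma_m1(t=m)-(1-i)\rho_m\{1(t=m)-\lambda1(t\ge m)\}+2(1-\lambda)(1-i-\omega_m)\rho_mU_m.
$$
 Use one auxiliary uniform variable per month for all $t$, independent of everything else.
4. Set $Y_k^{(t)}=\sum_{m:k\in W_m}\zeta_m^k(t)$ and $\zeta_m=\zeta_m(T)$. Record $L_m=(Y_m,V_m,X_m,\zeta_{m-1})$, with undefined or unused coordinates set to zero.

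Assume that $\tau$ is small enough that $\|\eta_m(t)\|_1\le1/2$ always. Consistency and no unmeasured confounding hold by construction. Conditions (C1)–(C3) hold because $1/(8K)\le\pi_m\le3/(8K)$, $\mathrm{pr}(T\ge m)\ge5/8$ and $|Y_k|\le w$. Every unperturbed month is valid, since its initiation probability is constant.

The difference $\eta_j(m)-\eta_j(\infty)$ is zero for $j<m$, equals $\tilde\gamma_m-(1-i)\rho_m$ for $j=m$, and equals $-(1-i)\lambda\rho_j$ for $j>m$. By (9), the treatment effect is
$$
\gamma_m^k=\tau(k-m)\{(m/K)^p-(1-i)F(m/K)\}.
$$
Thus a law of type 0 satisfies (1), and a law of type 1 is $\tau$-curved.

Let $Q(F,\omega)$ be the following law of the record. The initiation probability is $\lambda$ in every month. The $X_m$ and $V_m$ are distributed as above and are independent of the remaining variables. Given $T$, the $\zeta_m$ are independent with laws
$$
\mathcal S\{\tilde\gamma_m1(T=m)-\omega_m\rho_mR_m(A_m-\lambda)\}.\tag{11}
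$$

**Lemma 2.** *Let $\phi_n$ be any test.*

*(a) If at most $u$ months have $(1-\omega_m)\rho_m\ne0$, then $E_{Q(F,\omega)}\phi_n\le\sup_{P\in H_0(u)}E_P\phi_n$.*

*(b) If at most $v$ months have $\omega_m\rho_m\ne0$, then $E_{Q(F,\omega)}\phi_n\ge\inf_{P\in H_1(v,\tau)}E_P\phi_n$.*

*Proof.* For every sign array, the type 0 law lies in $H_0(u)$ in case (a), and the type 1 law lies in $H_1(v,\tau)$ in case (b). Draw the signs independently and uniformly. With probability at least $1-Kn^2/N$, no two patients have the same value of $\lceil NX_m\rceil$ in any month. Given such covariates, all the $U_m$ in the sample are independent fair signs.

Each of these signs enters only the factor of the likelihood for its own patient and month. In a perturbed month, a patient at risk has
$$
E(U_m\mid A_m)=(A_m-\lambda)/\{2(1-\lambda)\}.
$$
For a patient treated earlier, $U_m$ has mean zero. Since $\mathcal S$ is affine, averaging over $U_m$ gives initiation probability $\lambda$ and the law (11), for both types. The mixture law of the sample is thus within $Kn^2/N$ of $Q(F,\omega)^n$ in total variation. Let $N\to\infty$. ∎

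*Proof of Theorem 4.* Take $F(x)=\prod_{m=K-p+1}^K(x-m/K)$. By (10), $\rho_m=0$ in the last $p$ months. Since $K-p\le u+v$, we can choose $\omega\in\{0,1\}^K$ with at most $u$ zeros and at most $v$ ones among the other months. Because $|F|\le1$ on $[0,1]$, the construction is valid for some $\tau_0$ depending only on $w$. Both parts of Lemma 2 then apply to the same law $Q(F,\omega)$. ∎

### S5. Proof of Theorem 3

It suffices to prove the bound $\alpha+4\delta$ for $\delta\le1/4$. Write $\tau=\tau_n$. Since $n\tau^2$ is constant, the vectors $n^{1/2}\rho_m$ do not depend on $n$. For any finite set of pairs $(F,\omega)$, the construction of Section S4 is valid for all large $n$.

*Reduction to a Gaussian problem.* The law $Q_0=Q(F,0)$ does not depend on $F$. For one patient, the likelihood ratio of $Q(F,\omega)$ to $Q_0$ has mean one and equals
$$
1-\sum_m\omega_mR_m(A_m-\lambda)\rho_m^T\zeta_m+O(n^{-1})
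$$
uniformly. Under $Q_0$, the second-moment matrix of the vectors $R_m(A_m-\lambda)\zeta_m$ converges to a diagonal matrix, with entries $\lambda(1-\lambda)^m$ in block $m$. By Taylor expansion and the central limit theorem, any finite set of sample likelihood ratios converges jointly in law to the likelihood ratios of the experiment with independent observations
$$
Z_m\sim N(\omega_m\vartheta_m,\mathrm{Id}),\qquad\vartheta_m=-\{n\lambda(1-\lambda)^m\}^{1/2}\rho_m.\tag{12}
$$
The sample likelihood ratios have bounded second moments. Total variation distances between finite mixtures therefore converge as well.

By Lemma 2, it now suffices to find finitely supported null and alternative priors on $(F,\omega)$ with three properties:

- Under the null prior, the probability that more than $u$ entries of $\omega$ differ from one is at most $2\delta$.
- Under the alternative prior, the probability that more than $v$ entries differ from zero is at most $\delta$.
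- The two mixtures of (12) are within $\delta$ in total variation.

We use two standard facts. The chi-squared divergence of a Gaussian mixture with random mean $\mu$ from $N(0,\mathrm{Id})$ is $E\exp(\mu^T\mu')-1$, where $\mu'$ is an independent copy. A divergence of at most $e^{\delta^2}-1$ implies total variation at most $\delta$.

If $F(x)=(x-m_0/K)^p$ and $m_0<m\le m_0+H$, then (10) gives, for a constant $C_2$,
$$
\|\vartheta_m\|^2\le b_H,\qquad b_H=C_2n\tau^2K^{-1}(H/K)^{2p}.\tag{13}
$$

*Proof of (ii).* Put $u_1=\min(u,g)$, $v_1=\min(v,g)$ and $H=g+u_1+v_1$. Then
$$
g\le H\le\min(3g,K),\qquad v_1\le u_1,\qquad u_1/H\ge(u+v)/(6K).\tag{14}
$$
Take $F(x)=x^p$. Under both priors, set $\omega_m=0$ in $u-u_1$ of the months after $H$, and $\omega_m=1$ in the other $v-v_1$. These months do not affect the total variation distance. We give three constructions for the first $H$ months.

(A) Suppose that $Hb_H\le\delta^2$. Take $\omega_m=1$ under the null prior and $\omega_m=0$ under the alternative. The chi-squared divergence is at most $e^{\delta^2}-1$.

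(B) Suppose that $Hb_H\le\delta^2u_1H^{-1/2}$. By (A), we may assume $u_1\ge H^{1/2}$. Let $\varepsilon_0=\delta u_1/H$, and let $\nu$ put mass $1-\varepsilon_0$ at $1$ and mass $\varepsilon_0$ at $-(1-\varepsilon_0)/\varepsilon_0$. This law has mean zero, second moment at most $1/\varepsilon_0$, and support in $[-1/\varepsilon_0,1/\varepsilon_0]$.

Draw the $\omega_m$ independently from $\nu$ under the null prior, and set them to zero under the alternative. Markov's inequality gives the required count. Since $b_H\le\delta\varepsilon_0H^{-1/2}\le\varepsilon_0^2$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$
E\exp(\|\vartheta_m\|^2\omega_m\omega_m')\le1+b_H^2/\varepsilon_0^2\le1+\delta^2/H.
$$
The divergence is again at most $e^{\delta^2}-1$.

(C) This construction uses moment matching, as in Lepski et al. (1999). Let $v_1\ge1$, and keep $\varepsilon_0$ and $\nu$ as defined in (B). Put
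$$
\varepsilon_1=\delta v_1/H\le\varepsilon_0,\qquad D=\lceil\log_2(H/\delta)\rceil,\qquad B=2D(\varepsilon_0\varepsilon_1)^{-1/2},
$$
and suppose that $b_H\le\varepsilon_0\varepsilon_1/(48D)$.

Let $f$ be a polynomial of degree at most $D$ with $|f|\le1$ on $[-B,B]$. Bernstein's inequality states that $|f'(x)|\le D(B^2-x^2)^{-1/2}$. Applying it again to $f'$ on $[-3B/4,3B/4]$ gives $|f''|\le4D^2/B^2$ on $[-B/2,B/2]$. This interval contains the support of $\nu$, so
$$
\Big|\int f\,d\nu-f(0)\Big|\le\frac{2D^2}{\varepsilon_0B^2}=\frac{\varepsilon_1}{2}.
$$
By the Hahn–Banach and Carathéodory theorems, the functional $f\mapsto\int f\,d\nu-f(0)$ on polynomials of degree at most $D$ is represented by a finitely supported signed measure $\sigma_+-\sigma_-$ on $[-B,B]$ of norm at most $\varepsilon_1/2$. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have the same mass $s$.

Let $\nu_*$ be the point mass at zero. The probability measures
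$$
\nu_0=(\nu+\sigma_-)/(1+s),\qquad\nu_1=(\nu_*+\sigma_+)/(1+s)
$$
share their first $D$ moments. Draw the $\omega_m$ independently from $\nu_0$ under the null prior and from $\nu_1$ under the alternative. Since $\nu_0(\omega\ne1)\le2\varepsilon_0$ and $\nu_1(\omega\ne0)\le\varepsilon_1$, Markov's inequality gives the required counts.

By the Cauchy–Schwarz inequality under $N(0,\mathrm{Id})$, the squared total variation distance in month $m$ is at most
$$
\frac14\sum_{j>D}\frac{\|\vartheta_m\|^{2j}}{j!}\Big\{\int\omega^j\,d(\nu_0-\nu_1)\Big\}^2\le\sum_{j>D}\frac{(b_HB^2)^j}{j!}\le\sum_{j>D}\Big(\frac e{12}\Big)^j\le4^{-D},
$$
because $b_HB^2\le D/12$. The distance over all $H$ months is at most $H2^{-D}\le\delta$.

One of (A)–(C) applies whenever
$$
Hb_H\le c\Big\{1+\frac{u_1}{H^{1/2}}+\frac{u_1v_1}{H\log(3H)}\Big\}
$$
with $c$ small enough. By (13) and (14), this holds when $n\tau^2$ is a small enough multiple of $\Psi^-(u,v)$.

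*Proof of (i).* First let $v=0$. If $g>K/2$, then $\Psi\le2\Psi^-$ and (ii) applies.

If $g\le K/2$, take $N_0=\lfloor K/(2g)\rfloor$ disjoint intervals of length $2g$. The alternative prior is $\omega=0$. The null prior chooses one interval $\{m_0+1,\ldots,m_0+2g\}$ uniformly, takes $F(x)=(x-m_0/K)^p$, and sets $\omega=0$ outside it. Inside the interval we use one of two choices:

- Set every $\omega_m=1$.
- Split the interval into $g$ pairs, and assign $(1,-1)$ or $(-1,1)$ to each pair independently with equal probabilities.

In either case, at most $K-g=u$ entries differ from one. Mean vectors from different intervals are orthogonal. With $b=b_{2g}$, the two chi-squared divergences are therefore at most
$$
\frac{e^{2gb}-1}{N_0}\qquad\text{and}\qquad\frac{\cosh(2b)^g-1}{N_0}\le\frac{e^{2gb^2}-1}{N_0}.
$$
We have $(1+N_0)^{\delta^2}\le1+\delta^2N_0$ and $\log(1+N_0)\ge\ell/4$. One of the divergences is thus at most $\delta^2$ whenever $gb\le c\{\ell+(g\ell)^{1/2}\}$ with $c$ small enough. By (13), this holds when $n\tau^2$ is a small enough multiple of $\Psi(u,0)$.

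Finally, let $v\le g^{1/2}/\log(3g)$. Then $g\le K-u\le2g$ and $vg^{1/2}\le K$. The square bracket in $\Psi(u,v)$ is at most $3\ell+2(u/K)(g\ell)^{1/2}$, so $\Psi(u,v)\le C\Psi(u,0)$. The class $H_1(v,\tau)$ grows as $v$ increases or $\tau$ decreases, and the result follows from the case $v=0$. ∎

### S6. Proof of the claim in Remark 2

Take the law $Q_0\in H_1(0,\tau_n)$ with $n\tau_n^2=K$. The initiation model is correct and the effects are free of covariates, so the influence functions $\varphi_m$ are martingale differences. The conditional variance of $Y_{m+1}$ given $(\bar L_m,\bar A_m)$ tends to one. Hence the limiting variance of $\varphi_m$ is at least $\{\lambda(1-\lambda)^m\}^{-1}\ge4K$.

The statistics $n^{1/2}\hat a_m/\hat\Sigma_{mm}^{1/2}$ therefore converge to independent normal variables with unit variances and means in $[0,1/2]$. Each of these lies in $[-0.9,0.9]$ with probability at least $\Phi(0.4)-\Phi(-1.4)>0.57$, where $\Phi$ is the standard normal distribution function.

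With probability tending to one as $K\to\infty$, some $K/2$ of them have sum of squares at most $0.81K/2$. Taking $f=0$ shows that the minimized overidentification statistic on those months is no larger. Its critical value, the $1-\alpha$ quantile of $\chi^2(K/2-p)$, is $\{1+o(1)\}K/2$. So that subset is not rejected. ∎
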